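# Poll sets determine Clarke subgradients more accurately than simplex gradients do

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsuccessful iteration of a direct search method yields the value of the objective at every poll point, and these values are usually summarized by a simplex gradient. We ask whether this summary loses information about the subdifferential. The setting is the worst case over 1-Lipschitz functions on $\mathbb R^n$, with $n\ge2$ fixed, exact function values and sample points chosen in advance. A least squares simplex gradient needs at least a constant times $\varepsilon^{-(n-1)}$ points to come within $\varepsilon$ of the convex hull of the nearby Clarke subgradients. We construct poll sets on which a linear program does the same with $\varepsilon^{-(n-2+3/(n+2))}$ points, up to logarithmic factors. We also prove that no rule, on any sample set, can lower the exponent below $n-2\sqrt n$. Both results come from a description, up to absolute constants, of the best accuracy available from a sample set in terms of its closed polygons.

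*Keywords:* derivative-free optimization; simplex gradients; Clarke subdifferential; direct search; optimal recovery.

## 1. Introduction

Directional direct search methods, such as generalized pattern search (GPS; see Audet & Dennis, 2002), evaluate a function $f\colon\mathbb R^n\to\mathbb R$ on a pattern of points around the current iterate. A simplex gradient fitted to these values provides first-order information without further evaluations. Custódio *et al.* (2008) studied this information for Lipschitz functions. They showed that limits of simplex gradients recover the gradient at points of strict differentiability. At other points they bounded the Clarke derivative from below along refining directions, up to a least squares residual which need not vanish.

This leaves open whether the difficulty lies in the poll values or in the least squares fit. *Can one extract a better subgradient from a poll set than any simplex gradient provides?* We show that one can, by a power of the number of points, in every dimension $n\ge2$.

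Let $q_n(\varepsilon)$ be the least number of points, fixed in advance around a centre, from which some rule computes a subgradient to accuracy $\varepsilon$ for every 1-Lipschitz function. Here subgradients are taken in the convex hull of the Clarke subdifferentials over the sampling ball. We prove that, for $0<\varepsilon\le1/2$,
$$
c\,\varepsilon^{-(n-2\sqrt n)}\;\le\;q_n(\varepsilon)\;\le\;C\,\varepsilon^{-\left(n-2+\frac3{n+2}\right)}\log^n(1/\varepsilon),
\tag{1.1}
$$
with constants depending on $n$. Simplex gradients need at least $(256\,\varepsilon)^{-(n-1)}$ points. In the plane the exponent thus drops from $1$ to $3/4$, and in high dimension almost a full power of $\varepsilon$ is saved. The lower bound shows that the optimal exponent is nevertheless asymptotic to $n$. We do not determine its exact value.

Error bounds for simplex gradients generally assume smoothness (see, for example, Hare *et al.*, 2020). Subgradients of nonsmooth functions can be approximated by random sampling (Burke *et al.*, 2002; Kiwiel, 2010) or, under further regularity, by discrete gradients (Bagirov *et al.*, 2008). Closest to our question is the work of Khan & Yuan (2020), who obtain an exact subgradient of a directionally differentiable Lipschitz function of two variables from four directional derivatives. Audet & Hare (2018) reconstruct polyhedral subdifferentials from the same kind of data. Such data are limits of function values and cannot be read from a finite sample. The deterministic lower bounds of Ding & Yuan (2026) and Kornowski (2026) concern a different task, that of finding a stationary point.

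Section 2 fixes the notation and bounds the accuracy of simplex gradients. In Section 3 we characterize the accuracy available from a given sample set and describe a rule that attains it up to a constant. The upper and lower bounds in (1.1) are proved in Sections 4 and 5. Section 6 returns to refining subsequences, and Section 7 lists what remains open.

## 2. Simplex gradients and other rules

Norms are Euclidean, and $c$, $C$ denote positive constants depending only on $n$. Consider a sample set $Y=\{y^0,\dots,y^q\}$, $q\ge1$, with radius $\Delta=\max_i\|y^i-y^0\|$. Writing $\partial f$ for the Clarke subdifferential, we set
$$
\partial_Yf=\operatorname{conv}\bigcup_{\|x-y^0\|\le\Delta}\partial f(x).
$$
This compact convex set is the enlarged subdifferential of Goldstein (1977).

A *rule* on $Y$ is any map $\Phi\colon\mathbb R^Y\to\mathbb R^n$. Its *error* is the supremum of $\operatorname{dist}(\Phi(f|_Y),\partial_Yf)$ over all 1-Lipschitz $f$. We denote by $\mathcal E(Y)$ the infimum of the errors of all rules on $Y$. Thus $q_n(\varepsilon)$ is the least $q$ for which some $Y$ carries a rule with error at most $\varepsilon$.

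Let $d_i=y^i-y^0$ and take weights $\omega_i>0$, the usual choice being $\omega_i=1$. When the $d_i$ span $\mathbb R^n$, the simplex gradient is the rule
$$
\nabla_sf=G^{-1}\sum_i\omega_i\,[f(y^i)-f(y^0)]\,d_i,\qquad G=\sum_i\omega_id_id_i^{\mathrm T}.
$$
When they do not span, every rule has error at least one, since two linear functions with opposite unit gradients can be made to agree on $Y$ by adding constants.

**THEOREM 2.1** Let $n\ge2$, $y^0=0$, and let $d_1,\dots,d_q$ span $\mathbb R^n$. There are a vector $u\ne0$ and a finite set $Z\subset u^\perp$ containing $0$ with the following property. If $P$ is the orthogonal projector onto $u^\perp$, then $f(x)=\operatorname{dist}(Px,Z)$ satisfies
$$
\operatorname{dist}(\nabla_sf,\partial_Yf)\ge\operatorname{dist}(\nabla_sf,u^\perp)\ge\tfrac1{256}\,q^{-1/(n-1)}.
$$

*Proof.* The first inequality holds because $f$ is constant along $u$.

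Let $e$ be a unit eigenvector for the smallest eigenvalue $\lambda$ of $G$. Draw $z$ uniformly from the unit ball of $e^\perp$, and set $u=e+z$ and $v=G^{-1}u$. Then $\|u\|\le\sqrt2$ and $\|v\|\le\sqrt2/\lambda$. Put $\rho=\frac14(4q)^{-1/(n-1)}$, and call $i$ *good* if
$$
\|P(d_i-y)\|\ge\rho\|d_i-y\|\quad\text{for all }y\in Y.
$$

Suppose that this inequality fails, for the same $i$ and $y$, at both $z$ and $z'$. The sine of the angle between $e+z$ and $e+z'$ is then at most $2\rho$, so
$$
\|z-z'\|\le\|(e+z)\wedge(e+z')\|\le4\rho .
$$
Each failure therefore has probability at most $(4\rho)^{n-1}=1/(4q)$, and $i$ is good with probability at least $3/4$.

By the symmetry of $z$, we have $|v^{\mathrm T}d_i|\ge|e^{\mathrm T}d_i|/\lambda$ with probability at least $1/2$. Hence, for some $z$,
$$
\sum_{i\text{ good}}\omega_i(v^{\mathrm T}d_i)^2\ge\frac{e^{\mathrm T}Ge}{4\lambda^2}=\frac1{4\lambda}.
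$$
Changing the signs of $u$ and $v$ if necessary, we may assume that the terms with $v^{\mathrm T}d_i>0$ contribute at least $1/(8\lambda)$.

Take $Z=\{Py\colon y\in Y,\ v^{\mathrm T}y\le0\}$. Then $f\ge0$, and $f(y)=0$ for $y\in Y$ with $v^{\mathrm T}y\le0$. For good $i$ we have $f(d_i)\ge\rho\,v^{\mathrm T}d_i/\|v\|$. It follows that
$$
\frac{u^{\mathrm T}\nabla_sf}{\|u\|}=\frac1{\|u\|}\sum_i\omega_i(v^{\mathrm T}d_i)f(d_i)\ge\frac{\rho}{8\lambda\|u\|\|v\|}\ge\frac\rho{16}\ge\frac{q^{-1/(n-1)}}{256}.\qquad\square
$$

## 3. Subgradients and closed polygons

Call a finite set $U$ of unit vectors *balanced* if $0\in\operatorname{conv}U$. The deviation of a vector $v$ from $U$ is
$$
\operatorname{dev}_U(v)=\min_{u\in U}\big\|v-\|v\|u\big\|.
$$
By the triangle inequality,
$$
\big\|v-\|v\|u\big\|\le2\operatorname{dist}(v,\mathbb R_+u).\tag{3.1}
$$

A *polygon in $Y$* is a closed polygonal path of positive length with vertices in $Y$, repetitions being allowed. Denoting its edge vectors by $v_j$, we define
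$$
\theta(Y)=\sup_{U\text{ balanced}}\ \inf_{\text{polygons in }Y}\ \frac{\sum_j\operatorname{dev}_U(v_j)}{\sum_j\|v_j\|}.
$$
This number lies in $[0,2]$ and is invariant under translations and dilations of $Y$. By Carathéodory's theorem, it suffices to consider sets $U$ with at most $n+1$ elements.

### 3.1 *A nonlinear rule*

Suppose that $f$ is Lipschitz near the sampling ball with a known constant $\gamma$. For unit vectors $u$, let
$$
\hat\sigma(u)=\max\left\{-\gamma,\ \max_{x\ne y\in Y}\left(\frac{f(y)-f(x)}{\|y-x\|}-\gamma\left\|u-\frac{y-x}{\|y-x\|}\right\|\right)\right\}.
$$
Let $\Omega$ be a closed subset of the unit sphere that comes within $\tau\in[0,1/2]$ of every unit vector. The rule returns a solution $g$ of
$$
\min_{g\in\mathbb R^n}\ \max_{u\in\Omega}\ [\,g^{\mathrm T}u-\hat\sigma(u)\,].\tag{3.2}
$$
For finite $\Omega$ this is a linear program in $n+1$ variables. Enlarging $\Omega$ costs no function evaluations.

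**THEOREM 3.1** Problem (3.2) has a solution, and every solution satisfies $\|g\|\le4\gamma$ and
$$
\operatorname{dist}(g,\partial_Yf)\le5\gamma\,(\theta(Y)+\tau).
$$

*Proof.* Let $\sigma$ be the support function of $\partial_Yf$, which is $\gamma$-Lipschitz. The mean-value theorem for Lipschitz functions (Clarke, 1983) gives $f(y)-f(x)\le\sigma(y-x)$ for $x,y\in Y$. Hence $-\gamma\le\hat\sigma\le\sigma\le\gamma$ on the unit sphere.

The objective in (3.2) is at least $\|g\|/2-\gamma$, and it is at most $\gamma$ at the origin. So a solution exists and $\|g\|\le4\gamma$. Let $\mu$ be the optimal value. Since $u\mapsto g^{\mathrm T}u-\sigma(u)$ is $5\gamma$-Lipschitz and is at most $\mu$ on $\Omega$,
$$
\operatorname{dist}(g,\partial_Yf)\le\max\{\mu,0\}+5\gamma\tau.\tag{3.3}
$$

By optimality, the directions attaining the maximum in (3.2) include a balanced set $U$. For $u\in U$ and distinct $x,y\in Y$, with $d=(y-x)/\|y-x\|$, we have
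$$
\frac{f(y)-f(x)}{\|y-x\|}\le g^{\mathrm T}u-\mu+\gamma\|u-d\|\le g^{\mathrm T}d-\mu+5\gamma\|u-d\|.
$$
Choosing the best $u$ gives
$$
f(y)-f(x)-g^{\mathrm T}(y-x)\le-\mu\|y-x\|+5\gamma\operatorname{dev}_U(y-x).
$$
The left-hand sides add up to zero around any polygon. Thus $\mu\le5\gamma\theta(Y)$, and (3.3) completes the proof. $\square$

Note that (3.3) is an error bound that can be computed from the data.

### 3.2 *Optimality of the rule*

**THEOREM 3.2** For every sample set, $\ \theta(Y)/4\le\mathcal E(Y)\le5\,\theta(Y)$.

*Proof.* The upper bound is Theorem 3.1 with $\gamma=1$ and $\tau=0$. For the lower bound we use shortest path potentials and the usual infimal formula for Lipschitz extension.

Let $0<\vartheta<\theta(Y)$. Choose a balanced set $U$ such that $\sum_j\operatorname{dev}_U(v_j)\ge\vartheta\sum_j\|v_j\|$ for every polygon in $Y$. For $u\in U$, the convex set
$$
K_u=\{s/2-\vartheta u/4\colon\|s\|\le1,\ s^{\mathrm T}u\le0\}
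$$
lies in the unit ball. By (3.1), its support function satisfies
$$
\sigma_u(v)=\tfrac12\operatorname{dist}(v,\mathbb R_+u)-\tfrac\vartheta4u^{\mathrm T}v\ge\tfrac14\big(\operatorname{dev}_U(v)-\vartheta\|v\|\big).
$$

Give the arc from $x$ to $y$ the cost $\min_{u\in U}\sigma_u(y-x)$. No cycle in $Y$ has negative cost, so the least cost $\phi(y)$ of a path from $y^0$ to $y$ is finite. It satisfies $\phi(y)-\phi(x)\le\sigma_u(y-x)$ for all $u\in U$. Consequently the functions
$$
f_u(x)=\min_{y\in Y}[\phi(y)+\sigma_u(x-y)],\qquad u\in U,
$$
all coincide with $\phi$ on $Y$. Moreover $f_u(x')-f_u(x)\le\sigma_u(x'-x)$ everywhere. Hence $f_u$ is 1-Lipschitz and $\partial_Yf_u\subset K_u$.

A rule returns the same vector $g$ for all these functions. Since $U$ is balanced, $g^{\mathrm T}u\ge0$ for some $u\in U$, and then $\operatorname{dist}(g,K_u)\ge\vartheta/4$. $\square$

## 4. Poll sets that outperform every simplex gradient

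We now look for a small set that nearly contains a closed polygon with any prescribed balanced edge directions. Our polygon first visits $n$ outer vertices, and then closes up by a sequence of short round trips near the centre. The round trips allow the long edges to have coarsely rounded lengths. They also leave room for a small translation, which we use to place the outer vertices in a sparse set.

The sparse sets come from a digit argument. Small sets containing a translate of every $n$-tuple were studied by Alon *et al.* (2009), and a related use of digits appears in Keleti *et al.* (2018). For an integer $B\ge2$ and $j=1,\dots,n$, let
$$
A_j(B)=\{a\in\mathbb Z\colon\lfloor a/B^{j-1}\rfloor\equiv0\pmod B\}.
$$
This set has period $B^j$ and density $1/B$.

**LEMMA 4.1** For any integers $a_1,\dots,a_n$ there is an integer $s\in[0,B^n)$ such that $a_j+s\in A_j(B)$ for all $j$.

*Proof.* Choose the base-$B$ digits of $s$ starting from the lowest. The $j$th digit can be chosen to meet the $j$th condition, and the higher digits do not affect that condition. $\square$

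**THEOREM 4.2** Let $n\ge2$ and let $M\ge2$ be a power of two. There is a positive spanning set $D$ of rational vectors, containing $\pm e_1,\dots,\pm e_n$ and contained in a ball of radius $C$ about the origin, such that
$$
|D|\le CM^{n(n^2-1)}\log M\qquad\text{and}\qquad\theta(\{0\}\cup D)\le CM^{-n(n+2)}\log M.
$$

*Proof.* Put $r=M^{-n}$, $B=M^{n+1}$ and $h=rB^{-n}=M^{-n(n+2)}$. Let $C_1$ be a sufficiently large constant depending on $n$.

*The set.* Let $H$ consist of the multiples of $r$ that lie within $C_1r$ of
$$
H_0=\{0\}\cup\{\exp(ar)\in[r/2,3]\colon a\in A_1(M)\cup\dots\cup A_n(M)\}.
$$
Then $|H|\le CM^{n-1}\log M$. In $\mathbb R\times\mathbb R^{n-1}$ define
$$
Y_{\rm out}=H\times\bigcup_{j=1}^n\big(hA_j(B)\cap[-C_1,C_1]\big)^{n-1},
$$
$$
Y_{\rm in}=\{0,h,2h,4h,\dots,r\}\times\big(h\mathbb Z\cap[-C_1r,C_1r]\big)^{n-1}.
$$
Since $M/(hB)=r/h=M^{n(n+1)}$, each of these sets has at most $CM^{n(n^2-1)}\log M$ points.

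Fix $n^2$ unit vectors, called axes, any $n$ of which are linearly independent. For each axis, place a copy of $Y_{\rm out}\cup Y_{\rm in}$ in an orthonormal frame having that axis as its first vector. Round all these points to $h\mathbb Z^n$ and add $\pm e_1,\dots,\pm e_n$. The nonzero points obtained form $D$.

*Coordinates.* Let $U=\{u_0,\dots,u_n\}$ be balanced, repetitions being allowed. For a suitable $c>0$, a unit vector has inner product smaller than $c$ in absolute value with at most $n-1$ axes. Since $(n+1)(n-1)<n^2$, some axis has inner product at least $c$ in absolute value with every $u_i$. We work in the frame of that axis.

Each $u_i$ is now a multiple of a vector $(1,t_i)$ with $\|t_i\|\le1/c$. As $U$ is balanced, there are real numbers $\ell_i$ such that
$$
\ell_i(1,t_i)\in\mathbb R_+u_i,\qquad\sum_i\ell_i(1,t_i)=0,\qquad\sum_i|\ell_i|=2.
$$
List the positive $\ell_i$ first, so that $x_j=\sum_{i<j}\ell_i$ lies in $[0,1]$ for $j=1,\dots,n$.

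*Dilation.* Apply Lemma 4.1 in base $M$, with $a_j=\lfloor r^{-1}\log x_j\rfloor$ when $x_j\ge r$ and $a_j=0$ otherwise. Multiply all the $\ell_i$ by $\exp(sr)\in[1,3)$, keeping the same notation. Every $x_j$ now lies within $3r$ of $H_0$.

*The long edges.* Round each $\ell_i$ towards zero to a multiple of $r$. The sum of the rounded numbers is a multiple of $r$ of size at most $(n+1)r$. Cancel it by further shortening terms of the same sign. This gives $\ell_i=\ell_i'+\ell_i''$, where each part has the sign of $\ell_i$ or vanishes, and
$$
\ell_i'\in r\mathbb Z,\qquad\sum_i\ell_i'=\sum_i\ell_i''=0,\qquad|\ell_i''|\le(n+2)r.
$$
Consider the path through the points $p_j=\sum_{i<j}\ell_i'(1,t_i)$, $j=0,\dots,n+1$. The first coordinates of $p_1,\dots,p_n$ belong to $H$. The path starts at $p_0=0$ and ends at $p_{n+1}=(0,-\sum_i\ell_i''t_i)$.

*The round trips.* Since $\sum_i\ell_i''=0$, there are numbers $\pi_{ik}\ge0$, indexed by the pairs with $\ell_i''>0>\ell_k''$, such that
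$$
\sum_k\pi_{ik}=\ell_i'',\qquad\sum_i\pi_{ik}=-\ell_k''.
$$
Write each $\pi_{ik}$ as a sum of at most $C\log M$ terms from $\{h,2h,4h,\dots,r\}$ and one term from $[0,h)$. For each term $b$, append to the path the edge $b(1,t_i)$ followed by the edge $-b(1,t_k)$.

These trips have total displacement $(0,\sum_i\ell_i''t_i)$, so they close the path. Their total length is at most $Cr$. The first coordinates of their vertices lie within $h$ of $\{0,h,2h,4h,\dots,r\}$. We now have a closed polygon of length at least $2$, with at most $C\log M$ edges, each a nonnegative multiple of an element of $U$.

*Translation.* In each of the last $n-1$ coordinates, apply Lemma 4.1 in base $B$ to the integer parts of that coordinate of $p_1/h,\dots,p_n/h$. This yields a translation $(0,w)$, with $w\in[0,r)^{n-1}$, that brings $p_1,\dots,p_n$ within $Ch$ of $Y_{\rm out}$. If $C_1$ is large enough, all the other translated vertices lie within $Ch$ of $Y_{\rm in}$.

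Finally, move each vertex to a nearest point of $\{0\}\cup D$. By (3.1), the total deviation from $U$ is at most $Ch\log M$. The length is at least $1$ when $M$ is large, which proves the bound on $\theta$. For bounded $M$ it follows from $\theta\le2$. $\square$

**COROLLARY 4.3** For $n\ge2$ and $0<\varepsilon\le1/2$, there is a positive spanning set $D$ with
$$
|D|\le C\varepsilon^{-(n^2-1)/(n+2)}\log^n(1/\varepsilon)
$$
such that rule (3.2) on $\{0\}\cup D$, with $\gamma=1$ and $\tau=\varepsilon/10$, has error at most $\varepsilon$.

*Proof.* Take the least power of two $M$ for which the bound on $\theta$ in Theorem 4.2 is at most $\varepsilon/10$. Then $M^{n(n+2)}\le C\varepsilon^{-1}\log(1/\varepsilon)$. Apply Theorem 3.1 and note that $(n^2-1)/(n+2)+1\le n$. $\square$

Since $(n^2-1)/(n+2)=n-2+3/(n+2)$, this is the upper bound in (1.1).

## 5. A lower bound for all rules

Suppose that $U$ consists of the vertices of a regular simplex in an $m$-dimensional subspace. A polygon that follows $U$ ought to reveal this subspace through only $m+1$ of its vertices, and counting tuples of vertices would then bound $|Y|$ from below. The obstacle is that the polygon may consist of staircases within staircases, so that no single scale displays all the directions. The next lemma deals with this.

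### 5.1 *Independent chords of a staircase*

For a curve $\xi$ and an interval $I=[a,b]$, write $v(I)=(\xi(b)-\xi(a))/(b-a)$ for the mean velocity. A *staircase* is a piecewise linear, 1-Lipschitz curve $\xi\colon[0,1]\to\mathbb R^N$ whose velocity on each piece is a nonnegative multiple of a coordinate vector. Its *breakpoints* are the endpoints of the pieces.

**LEMMA 5.1** For every $N\ge2$ and $\kappa>0$ there is $\delta>0$ with the following property. If $\xi$ is a staircase and all entries of $w=\xi(1)-\xi(0)$ are at least $\kappa$, then there are breakpoints $t_1<\dots<t_N$ such that
$$
\big|\det\big(w,\,v([t_1,t_2]),\dots,v([t_{N-1},t_N])\big)\big|\ge\delta.\tag{5.1}
$$

The point is that $\delta$ does not depend on the number of pieces.

*Proof.* It suffices to find arbitrary times satisfying (5.1). Indeed, the left-hand side equals
$$
\frac{|\det(w,\xi(t_2)-\xi(t_1),\dots,\xi(t_N)-\xi(t_{N-1}))|}{\prod_i(t_{i+1}-t_i)}.
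$$
Let $t_i$ be interior to a piece. If the closed piece contains no other $t_l$, then on it the numerator is convex in $t_i$ and the denominator is positive and concave. The quotient is therefore largest at an endpoint. If the piece contains one other $t_l$, the factor $|t_i-t_l|$ cancels, and moving $t_i$ away from $t_l$ to the end of the piece does not decrease the quotient. Three times in one piece would make the determinant vanish. So the times can be moved to breakpoints one by one.

Suppose now that the supremum of the left-hand side of (5.1) over all times tends to zero along a sequence of staircases $\xi_\nu$. We may assume that their total displacements converge to a positive vector $w$. We pass to subsequences freely.

*Windows and configurations.* A *window* $W$ is a sequence of intervals $[a_\nu,a_\nu+l_\nu]\subset[0,1]$, with $l_\nu>0$, for which the curves
$$
s\mapsto[\xi_\nu(a_\nu+sl_\nu)-\xi_\nu(a_\nu)]/l_\nu
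$$
converge uniformly on $[0,1]$. The limit $\Xi$ is the *profile* of $W$, and we set $v(W)=\Xi(1)$. By the Arzelà–Ascoli theorem, every sequence of intervals has a subsequence that is a window.

If $\Xi$ is differentiable at $s\in(0,1)$, take subintervals at relative position $s$ whose relative lengths tend to zero slowly enough. They form a *tangent window*, whose mean velocity is $\Xi'(s)$.

A *configuration of order $j$* consists of windows $W_1,\dots,W_j$, along a common subsequence, with the following properties.

1. The length of each window is negligible compared with its distance to the others.
2. The mean velocities over the $j-1$ gaps between consecutive windows converge. Their limits, together with $w$, form a basis of a subspace $V$.
3. Every $v(W_l)$ belongs to $V$, and $V$ has a basis $b_1,\dots,b_j$ with $\operatorname{supp}b_l\subset\operatorname{supp}v(W_l)$.

By property 1, replacing a window by one or several windows inside it does not change the limits over the old gaps.

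The window $[0,1]$ is a configuration of order one, while a configuration of order $N$ would contradict the choice of the $\xi_\nu$. Take a configuration of maximal order $j<N$, over all subsequences. Among these, take one minimizing $\sum_l|\operatorname{supp}v(W_l)|$. We shall construct a configuration of larger order.

*Step 1: choosing a window.* Let $L$ be the set of $l$ for which $v(W_l)$ has exactly one nonzero entry. Then $V_0=\operatorname{span}\{b_l\colon l\in L\}$ is a coordinate subspace. Since $w\in V$ and $j<N$, some index lies outside $L$.

For $l\notin L$ we have $v(W_l)\notin V_0$, since otherwise $b_l\in V_0$. Hence $v(W_l)$ has a nonzero coefficient on some $b_{l'}$ with $l'\notin L$. Draw an arc from $l$ to each such $l'$, and take a shortest directed cycle, possibly a loop. The coefficient submatrix indexed by this cycle has exactly one nonzero entry in each row and column. Replacing $b_l$ by $v(W_l)$ along the cycle therefore gives another basis as in property 3.

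After renumbering, we may thus assume that $b_1=v(W_1)$ and that $S=\operatorname{supp}b_1$ has at least two elements. Fix a linear functional $\chi$ with $\chi(b_1)=1$ and $\chi(b_l)=0$ for $l>1$.

*Step 2: zooming in.* Put
$$
\psi_\nu(v)=\chi(v)-K_\nu\sum_{k\notin S}v_k,
$$
where $K_\nu\to\infty$ so slowly that $\psi_\nu$, evaluated at the mean velocity over $W_1$, tends to one.

For fixed $\nu$, draw $z$ uniformly from $W_1$, and let $I_0\supset I_1\supset\cdots$ be the dyadic subintervals of $W_1$ containing $z$. Then $\psi_\nu(v(I_i))$ is a bounded martingale that never exceeds $\|\chi\|$. For large $\nu$ it starts above $3/4$. By optional stopping, it stays at or above $1/2$ with probability at least $1/(4\|\chi\|)$.

We also need a dyadic form of the square function estimate of Dorronsoro (1985). With $J^\pm$ denoting the halves of $J$, let
$$
\beta(I)^2=\sum_{J\subset I\text{ dyadic}}(|J|/|I|)^2\,\|v(J^+)-v(J^-)\|^2.
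$$
Orthogonality of martingale increments gives
$$
\mathbb E\sum_i\beta(I_i)^2\le2\sum_J\frac{|J|}{|I_0|}\|v(J^+)-v(J^-)\|^2\le8.
$$
For each large $\nu$ we can therefore fix $z$, not a breakpoint, such that $\psi_\nu(v(I_i))\ge1/2$ for all $i$ and $\sum_i\beta(I_i)^2\le64\|\chi\|$.

Any window $W$ formed from these intervals has $\chi(v(W))\ge1/2$ and $\operatorname{supp}v(W)\subset S$. If $\beta\to0$ along $W$, its profile is linear.

There is $\eta>0$ such that, for large $\nu$ and all $i$,
$$
\operatorname{dist}(v(I_i),V)\le\eta\quad\Longrightarrow\quad v(I_i)_k\ge\eta\ \text{ for all }k\in S.\tag{5.2}
$$
Otherwise we would obtain a window $W$ inside $W_1$ with $v(W)\in V$, $\chi(v(W))\ne0$ and support strictly smaller than $S$. Replacing $W_1$ by $W$ and $b_1$ by $v(W)$ would contradict minimality.

For large $i$ the interval $I_i$ lies in a single piece. Since $|S|\ge2$, (5.2) shows that there is a first index $i_\nu$ with $\operatorname{dist}(v(I_{i_\nu}),V)>\eta$.

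*Step 3: two alternatives.* We claim that $W_1$ contains a window of one of the following kinds.

- (A) Its profile is linear, with velocity $v\notin V$ and $\operatorname{supp}v=S$.
- (B) The linear span $F$ of its profile is not contained in $V$, and $F$ contains a vector $v\in V$ with $\chi(v)\ne0$.

If $i_\nu$ is bounded along a subsequence, $W_1$ itself is of kind (B).

Otherwise, a diagonal argument makes $W^p=(I_{i_\nu-p})$ a window for every $p\ge0$. The spans of the profiles of the $W^p$ increase with $p$, so they are eventually equal to a subspace $F$. Since $v(W^0)\notin V$, we have $F\not\subset V$.

Let $v$ be a limit point of $v(W^p)$ as $p\to\infty$. Then $v\in F$, $\chi(v)\ge1/2$ and, by (5.2), $\operatorname{supp}v=S$. If $v\in V$, then $W^p$ is of kind (B) for large $p$.

Suppose that $v\notin V$. We may assume that $\beta$ converges along each $W^p$. These limits are square summable, so they tend to zero as $p\to\infty$. Another diagonal argument then gives a window with linear profile and velocity $v$, which is of kind (A).

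*Step 4: increasing the order.* In case (A), replace $W_1$ by two tangent windows at distinct points of the window found. The new gap has limiting velocity $v\notin V$. Assigning the vectors $b_1$ and $v$ to the two new windows gives a configuration of order $j+1$.

In case (B), let $\Xi$ be the profile and let $V'=V+F$ have dimension $j+k$, where $k\ge1$. By (B),
$$
V'=\operatorname{span}\{b_2,\dots,b_j\}+F.
$$
The values of $\Xi'$ at its Lebesgue points span $F$. Choose Lebesgue points $s_0,\dots,s_k\in(0,1)$ whose velocities complete $b_2,\dots,b_j$ to a basis of $V'$. Number them so that $\Xi'(s_1),\dots,\Xi'(s_k)$ are independent modulo $V$.

For each $i\ge1$, choose a point of differentiability $s_i'\ne s_i$ with $s_i'$ close to $s_i$ and $\Xi'(s_i')$ close to $\Xi'(s_i)$. For $\sigma_i\in\{s_i,s_i'\}$, consider the following determinant in $V'/V$:
$$
\det\big(\Xi(\sigma_1)-\Xi(s_0),\dots,\Xi(\sigma_k)-\Xi(s_0)\big).
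$$
Its alternating sum over the $2^k$ choices is $\pm\det(\Xi(s_i')-\Xi(s_i))_{i=1}^k$, which is nonzero when the $s_i'$ are close enough. Fix a choice for which the determinant is nonzero.

Replace $W_1$ by tangent windows at $s_0,\sigma_1,\dots,\sigma_k$. The $k$ new gaps have limiting velocities in $F$ that are independent modulo $V$. The velocities of the new windows still complete $b_2,\dots,b_j$ to a basis of $V'$. This is a configuration of order $j+k$.

Both cases contradict the maximality of $j$. $\square$

### 5.2 *Counting subspaces*

The count that follows is of a kind familiar from Furstenberg-type sets (see Héra, 2019). Lemma 5.1 makes it applicable without any assumption on the spacing of the sample points.

**THEOREM 5.2** For $1\le m<n$ and $0<\varepsilon\le1/2$,
$$
q_n(\varepsilon)\ge c\,\varepsilon^{-m(n-m)/(m+1)}.
$$

*Proof.* By Theorem 3.2 and a change of constants, it suffices to bound $|Y|$ when $\theta(Y)<\varepsilon$ and $\varepsilon$ is small.

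Let $E$ be any $m$-dimensional subspace. Let $U=\{u_0,\dots,u_m\}$ be the vertices of a regular simplex inscribed in its unit sphere. There is a polygon in $Y$ with $\sum_j\operatorname{dev}_U(v_j)<\varepsilon\sum_j\|v_j\|$. Give its $j$th edge the duration $\|v_j\|+\operatorname{dev}_U(v_j)/\varepsilon$. Dilate $Y$ so that the durations add up to one. The length of the polygon is then at least $1/2$.

Define a staircase $\xi$ in $\mathbb R^{m+1}$ as follows. During the $j$th edge it advances by $\|v_j\|$ in a coordinate $i$ for which $u_i$ attains $\operatorname{dev}_U(v_j)$. Let $T\colon\mathbb R^{m+1}\to E$ send the $i$th coordinate vector to $u_i$. Its kernel is spanned by $\mathbf 1=(1,\dots,1)$, and its singular values depend only on $m$. If the polygon visits the vertices $y$ and $y'$ at times $t<t'$, then
$$
\left\|\frac{y'-y}{t'-t}-Tv([t,t'])\right\|\le\varepsilon.\tag{5.3}
$$

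Since the polygon is closed, (5.3) gives $\|Tw\|\le\varepsilon$ for $w=\xi(1)-\xi(0)$. The entries of $w$ add up to the length of the polygon. Hence $w$ is within $C\varepsilon$ of $a\mathbf 1$ for some $a\in[1/(2m+2),1]$.

For small $\varepsilon$, Lemma 5.1 applies with $N=m+1$ and $\kappa=1/(4m+4)$. It gives breakpoints $t_0<\dots<t_m$ for which the vectors $v([t_{i-1},t_i])$, together with $\mathbf 1$, have determinant at least $c$ in absolute value. Their images under $T$ are therefore bounded vectors that span a parallelepiped of volume at least $c$ in $E$.

Let $y_0,\dots,y_m\in Y$ be the vertices visited at these times. By (5.3), the span of the differences $y_i-y_{i-1}$ is $m$-dimensional and lies within $C\varepsilon$ of $E$ in the Grassmannian. Dilating $Y$ does not affect this span.

The Grassmannian, a compact manifold of dimension $m(n-m)$, is thus covered by $|Y|^{m+1}$ balls of radius $C\varepsilon$. It follows that $|Y|^{m+1}\ge c\,\varepsilon^{-m(n-m)}$. $\square$

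The choice $m=1$ gives the exponent $(n-1)/2$. The choice $m+1=\lceil\sqrt{n+1}\,\rceil$ gives
$$
\frac{m(n-m)}{m+1}=n+2-(m+1)-\frac{n+1}{m+1}\ge n+1-2\sqrt{n+1}\ge n-2\sqrt n,
$$
which is the lower bound in (1.1).

## 6. Applications in direct search methods

Consider a method that polls the points $x_k+\alpha_kd$, $d\in D$, for a fixed finite positive spanning set $D$. A convergent refining subsequence is a sequence of unsuccessful iterations along which $x_k\to x_*$ and $\alpha_k\to0$. At these iterations all poll points have been evaluated, so rule (3.2) requires no further function values. We write $f^\circ$ for the Clarke directional derivative.

**COROLLARY 6.1** Let $n\ge2$ and $Y=\{0\}\cup D$.

(i) Let $f$ be Lipschitz near $x_*$ with known constant $\gamma$. Along a refining subsequence converging to $x_*$, let $g_k$ solve (3.2) on $x_k+\alpha_kY$. Then $\{g_k\}$ has limit points, and each of them satisfies
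$$
f^\circ(x_*;v)\ge g_*^{\mathrm T}v-5\gamma(\theta(Y)+\tau)\|v\|\qquad\text{for all }v\in\mathbb R^n.
$$

(ii) For any positive step sizes $\alpha_k\to0$, there is a 1-Lipschitz function $f$, minimized at the origin, whose simplex gradients on $\alpha_kY$ have a limit point at distance at least $|D|^{-1/(n-1)}/256$ from $\partial f(0)$.

*Proof.* (i) For large $k$, Theorem 3.1 gives $\|g_k\|\le4\gamma$. Since $\partial f$ is upper semicontinuous and $\partial f(x_*)$ is convex, the sets $\partial_{x_k+\alpha_kY}f$ eventually lie in any given neighbourhood of $\partial f(x_*)$. Hence
$$
\operatorname{dist}(g_*,\partial f(x_*))\le5\gamma(\theta(Y)+\tau).
$$
The claim follows because $f^\circ(x_*;\cdot)$ is the support function of $\partial f(x_*)$.

(ii) Take $u$, $P$ and $Z$ from Theorem 2.1, and a subsequence with $\alpha_{k_{j+1}}/\alpha_{k_j}\to0$. Set
$$
f(x)=\operatorname{dist}\Big(Px,\ \bigcup_j\alpha_{k_j}Z\Big).
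$$
Then $f\ge0=f(0)$ and $\partial f(0)\subset u^\perp$. After division by $\alpha_{k_j}$, the smaller copies of $Z$ shrink to $0\in Z$, while the nonzero points of the larger copies escape to infinity. Thus $f(\alpha_{k_j}d)/\alpha_{k_j}\to\operatorname{dist}(Pd,Z)$ for each $d\in D$, and Theorem 2.1 applies to the limit. $\square$

In (ii), every iteration of a method started at the origin is unsuccessful, so the loss of accuracy occurs along a refining subsequence. The sets of Theorem 4.2 lie on a lattice and are therefore admissible in GPS. With the set and the value of $\tau$ from Corollary 4.3, the last term in (i) is at most $\varepsilon\gamma\|v\|$. This bound holds in every direction and involves no least squares residual.

## 7. Concluding remarks

The worst-case accuracy with which a sample set determines a subgradient is governed by its closed polygons, and a linear program attains that accuracy up to a constant factor. On suitable poll sets this rule converges at a strictly higher order than any least squares simplex gradient, in every dimension $n\ge2$. The gain in the exponent is at least $(n-1)/(n+2)$ and at most $2\sqrt n$.

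Several points remain open. The exact exponent is not determined even in the plane, where our bounds are $1/2$ and $3/4$. Theorem 2.1 covers weighted least squares, and we have not extended it to all linear difference formulas. The constant in Theorem 5.2 comes from a compactness argument and is not explicit. Finally, the poll sets of Section 4 are large and the rule requires a Lipschitz bound. We have not tested whether rule (3.2) improves poll ordering on the small sample sets used in practice.
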